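\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{\bf A short proof of the first-order sensitivity formula\\
for hybrid systems across a transversal state jump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the first-order approximation, due to
Saccon, van de Wouw, and Nijmeijer, of a perturbed hybrid trajectory across
one transversal state-triggered jump. The usual proofs differentiate the jump
time by means of the implicit function theorem. We instead add to the reset
map a time-dependent multiple of the function that triggers the jump. This
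changes no trajectory, and it lets us treat the nominal trajectory as jumping
at the same instant as the perturbed one. The jump of the linearization is
then the Jacobian of the modified reset map. We assume $C^1$ data and
extended nominal trajectories that exist on the whole time interval and
satisfy their differential equations at the jump time, as they do when the
nominal input is continuous there. We also assume an integrable bound on the
derivatives of the vector fields. The bound is automatic for bounded inputs
and, in input-affine systems, for integrable inputs. The proof also gives an
exact formula for the jump of the tracking error near the nominal event.
\end{abstract}

\section{Introduction}

The response of a smooth control system to a small change of initial
condition and input is described, to first order, by a linear differential
equation. In a hybrid system whose state jumps on reaching a surface, called
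the \emph{guard}, the same change also moves the time of the jump. Mechanical
systems with impacts are the standard example. Between the two jump times,
the nominal and perturbed states are in general far apart, however small the
perturbation.

Saccon, van de Wouw, and Nijmeijer \cite[Proposition II.1]{SWN} showed that a
first-order approximation, uniform in time, is nevertheless available. One
extends the nominal ante- and post-event trajectories beyond the event and
compares the perturbed state with the extension that belongs to its current
mode. The linearization jumps at the nominal event time according to
$z\mapsto(I+H)z$, where $H$ is called the \emph{jump gain}. The matrix $I+H$,
known as the saltation matrix, goes back to Aizerman and Gantmakher \cite{AG}
and to Rozenvasser \cite{Ro}; see \cite{KPZJ} for a survey.

Two derivations are in common use. The first, followed in \cite{SWN} and in
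\cite[Section III-B]{KPZJ}, expands the two states, the reset map, and the
guard condition about the nominal event, solves for the shift of the event
time, and collects terms. The second, which is the shortest we know, applies
the chain rule to the composition of the first flow, the reset, and the
second flow; see \cite[Appendix A]{KPZJ} and, with input perturbations,
\cite[Section III-B]{SPT}. The event time enters this composition in three
places. Its derivative is obtained from the implicit function theorem and
substituted in each of them.

Our proof removes this calculation. The reset map acts only on the guard
$g=0$, so we are free to add to it a term $w(t)g(x,t)$. We choose $w$ so that
the new map sends the extended nominal ante-event state to the extended
nominal post-event state at \emph{every} time near the event. At the
perturbed event time, both trajectories then pass through one and the same
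map, whose Jacobian tends to $I+H$. All that we need to know about the
perturbed event time is that it converges to the nominal one.

Several earlier ideas are close to this one. The extended trajectories are
taken from \cite{SWN}. The discontinuity mappings of
\cite{No} and \cite[Chapter 2]{BBCK}, and Akhmet's method of
$B$-equivalence \cite{Ak}, also make trajectories jump simultaneously. They
move the perturbed jump to the nominal time by composing flows up to an
implicitly defined hitting time. We move the nominal jump instead, which
takes only a division. For autonomous systems without inputs, Clark and Bloch
\cite[Definition 4.1 and Theorem 4.2]{CB} describe $I+H$ as the linear map
that agrees with the differential of the reset along the guard and sends the
incoming vector field to the outgoing one. They treat these two kinds of
directions separately, taking the smoothness of the hybrid flow as known. Our
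modified reset is a nonlinear counterpart of their linear map, and it proves
the differentiability together with the formula. Finally, adding a multiple
of a constraint is the Lagrange multiplier device, which is applied to event
conditions in adjoint sensitivity analysis \cite{DS}. What we believe to be
new is the choice of $w$ and the proof that results from it.

Section~\ref{sec:sens} states and proves the approximation.
Section~\ref{sec:track} reads the main identity of the proof as a formula for
the tracking error, and Section~\ref{sec:concl} concludes.

\section{Sensitivity analysis across a state jump}
\label{sec:sens}

Let the ante- and post-event vector fields
$f^a,f^p:\R^n\times\R^m\times\R\to\R^n$, the guard function
$g:\R^n\times\R\to\R$, and the impulse map $\Delta:\R^n\times\R\to\R^n$ be of
class $C^1$. The state follows $\dot x=f^a(x,u,t)$ until $g(x,t)=0$, jumps to
$x+\Delta(x,t)$, and then follows $\dot x=f^p(x,u,t)$. As in \cite{SWN},
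whose notation we keep, there is a single event on the interval
$J=[t_0,t_1]$. Solutions of differential equations are absolutely continuous
and satisfy the equation almost everywhere. The symbol $D_k$ denotes the
derivative with respect to the $k$th argument.

Fix an initial state $x_0$ and an integrable input $\mu$. The \emph{extended
nominal trajectories} $\bar\alpha^a$ and $\bar\alpha^p$ are supposed, as in
\cite{SWN}, to exist on all of $J$. They solve
$\dot x=f^s(x,\mu,t)$, $s\in\{a,p\}$, with
\begin{equation}
 \bar\alpha^a(t_0)=x_0,\qquad
 \bar\alpha^p(\tau)=\bar\alpha^a(\tau)+\Delta(\bar\alpha^a(\tau),\tau),
 \label{eq:nominal}
\end{equation}
where the nominal event time $\tau$ is the first zero of
\[
 \gamma(t):=g(\bar\alpha^a(t),t).
\]
Write $D_kg^-$ and $D_k\Delta^-$ for the derivatives at
$(\bar\alpha^a(\tau),\tau)$, and set
\begin{align*}
 f^-&=f^a(\bar\alpha^a(\tau),\mu(\tau),\tau), &
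 f^+&=f^p(\bar\alpha^p(\tau),\mu(\tau),\tau),\\
 \dot g^-&=D_1g^-f^-+D_2g^-, &
 \dot\Delta^-&=D_1\Delta^-f^-+D_2\Delta^-,\\
 A^s(t)&=D_1f^s(\bar\alpha^s(t),\mu(t),t), &
 B^s(t)&=D_2f^s(\bar\alpha^s(t),\mu(t),t).
\end{align*}

\begin{assumption}\label{a:trans}
The velocities of $\bar\alpha^a$ and $\bar\alpha^p$ at $\tau$ are $f^-$ and
$f^+$, and the event is \emph{transversal}: $\dot g^-\neq0$.
\end{assumption}

The condition on the velocities holds whenever $\mu$ is continuous at $\tau$.

Now fix $z_0\in\R^n$ and an integrable $v:J\to\R^m$, and put
$u_\eps=\mu+\eps v$. The \emph{extended perturbed trajectories}
$\bar x^a_\eps$ and $\bar x^p_\eps$ solve $\dot x=f^s(x,u_\eps,t)$ with
\begin{equation}
 \bar x^a_\eps(t_0)=x_0+\eps z_0,\qquad
 \bar x^p_\eps(\tau_\eps)
 =\bar x^a_\eps(\tau_\eps)+\Delta(\bar x^a_\eps(\tau_\eps),\tau_\eps),
 \label{eq:perturbed}
\end{equation}
where $\tau_\eps\in J$ is an \emph{event time}, that is, a zero of
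$t\mapsto g(\bar x^a_\eps(t),t)$. The perturbed trajectory $x_\eps$ equals
$\bar x^a_\eps$ before $\tau_\eps$ and $\bar x^p_\eps$ from $\tau_\eps$ on.

In \cite{SWN}, the vector fields are taken to be smooth enough for the
classical sensitivity equations to hold in each mode. We make this precise by
the usual Carath\'eodory bound.

\begin{assumption}\label{a:bound}
There are $r>0$ and an integrable function $k$ such that
\[
 |D_1f^s(x,u_\eps(t),t)|+|D_2f^s(x,u_\eps(t),t)\,v(t)|\le k(t)
\]
for $s\in\{a,p\}$, almost every $t\in J$, all $|\eps|\le r$, and all $x$ in
the tube $|x-\bar\alpha^s(t)|\le r$.
\end{assumption}

If $\mu$ and $v$ are bounded, a constant $k$ will do. If the vector fields
are affine in $u$, then $k=C(1+|\mu|+|v|)$ with a large constant $C$ will do
for any integrable $\mu$ and $v$.

Assumption~\ref{a:bound} is used only in the following classical fact, which
involves no event. We include its proof because the inputs need not be
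continuous.

\begin{lemma}\label{lem:smooth}
Adopt Assumption~\ref{a:bound}, fix $s\in\{a,p\}$, and omit the superscript
$s$. Let $\sigma_\eps\to\sigma$ in $J$ as $\eps\to0$, and let
$\zeta\in\R^n$. For small $\eps$, the solution of
\[
 \dot y_\eps=f(y_\eps,u_\eps,t),\qquad
 y_\eps(\sigma_\eps)=\bar\alpha(\sigma_\eps)+\eps\zeta+o(\eps)
\]
exists on $J$ and equals $\bar\alpha+\eps z+o(\eps)$ uniformly on $J$, where
$\dot z=Az+Bv$ and $z(\sigma)=\zeta$.
\end{lemma}

\begin{proof}
In the tube, $f(\cdot,u_\eps(t),t)$ is $k(t)$-Lipschitz and bounded by
$|\dot{\bar\alpha}(t)|+rk(t)$. Both bounds are integrable, so by
Carath\'eodory's theorem \cite[Section I.5]{Ha} a unique solution exists, in
both time directions, for as long as it stays inside the tube. The curve
$\bar\alpha+\eps z$ solves the same equation up to the defect
\[
 d_\eps=f(\bar\alpha+\eps z,\mu+\eps v,t)-f(\bar\alpha,\mu,t)-\eps(Az+Bv).
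\]
The quotient $d_\eps/\eps$ tends to zero pointwise and is bounded by
$2(1+\max|z|)k$ for small $\eps$. Hence $\int_J|d_\eps|=o(\eps)$ by dominated
convergence. Since $z$ is continuous, $y_\eps-\bar\alpha-\eps z$ is $o(\eps)$
at $\sigma_\eps$. While $y_\eps$ stays in the tube, Gronwall's inequality
gives
\[
 |y_\eps-\bar\alpha-\eps z|
 \le\Big(o(\eps)+\int_J|d_\eps|\Big)\exp\Big(\int_Jk\Big)=o(\eps).
\]
For small $\eps$, the solution therefore never reaches the boundary of the
tube, and the estimate holds on $J$.
\end{proof}

We can now prove the result of \cite{SWN}.

\begin{proposition}\label{prop:main}
Adopt Assumptions~\ref{a:trans} and~\ref{a:bound}. Let $\bar z^a$ and
$\bar z^p$ solve $\dot{\bar z}^s=A^s\bar z^s+B^sv$ on $J$ with
$\bar z^a(t_0)=z_0$ and $\bar z^p(\tau)=(I+H)\bar z^a(\tau)$, where
\begin{equation}
 H=\frac{f^+-f^--\dot\Delta^-}{\dot g^-}\,D_1g^-+D_1\Delta^- .
 \label{eq:H}
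\end{equation}
If $t_0<\tau<t_1$, then the first event time $\tau_\eps$ exists for small
$\eps$ and tends to $\tau$ as $\eps\to0$. In this case, and more generally
for any $\tau\in J$ and any event times $\tau_\eps\to\tau$, the extended
perturbed trajectories exist on $J$ for small $\eps$ and
\begin{equation}
 \bar x^s_\eps=\bar\alpha^s+\eps\bar z^s+o(\eps)
 \quad\text{uniformly on }J,\qquad s\in\{a,p\}.
 \label{eq:expansion}
\end{equation}
In particular, uniformly in $t\in J$,
\[
 x_\eps(t)=
 \begin{cases}
  \bar\alpha^a(t)+\eps\bar z^a(t)+o(\eps), & t<\tau_\eps,\\
  \bar\alpha^p(t)+\eps\bar z^p(t)+o(\eps), & t\ge\tau_\eps.
 \end{cases}
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:smooth}, with $\sigma_\eps=t_0$ and $\zeta=z_0$, gives
\eqref{eq:expansion} for $s=a$. Note that $\dot\gamma(\tau)=\dot g^-\ne0$. If
$t_0<\tau<t_1$ and $\delta>0$ is small, then $\gamma$ has no zero in
$[t_0,\tau-\delta]$ and has opposite signs at $\tau\pm\delta$. For small
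$\eps$ the same is true of $g(\bar x^a_\eps(t),t)$, which converges uniformly
to $\gamma$. Its first zero thus exists and lies within $\delta$ of $\tau$.

It remains to prove \eqref{eq:expansion} for $s=p$, given that
$\tau_\eps\to\tau$. For $t\ne\tau$ near $\tau$ we have $\gamma(t)\neq0$, and
we set
\begin{equation}
 w(t):=\frac{\bar\alpha^p(t)-\bar\alpha^a(t)-\Delta(\bar\alpha^a(t),t)}
            {g(\bar\alpha^a(t),t)} .
 \label{eq:w}
\end{equation}
The numerator and denominator vanish at $\tau$. Dividing both by $t-\tau$
shows that $w(t)$ tends to $w(\tau):=(f^+-f^--\dot\Delta^-)/\dot g^-$ as
$t\to\tau$. Hence the \emph{modified reset map}
\begin{equation}
 R(x,t):=x+\Delta(x,t)+w(t)\,g(x,t)
 \label{eq:R}
\end{equation}
satisfies
\begin{equation}
 D_1R=I+D_1\Delta+w\,D_1g\;\longrightarrow\;I+H
 \qquad\text{as }(x,t)\to(\bar\alpha^a(\tau),\tau).
 \label{eq:DR}
\end{equation}
At $t=\tau_\eps$, we have exactly
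\begin{equation}
 \bar\alpha^p(t)=R(\bar\alpha^a(t),t),\qquad
 \bar x^p_\eps(t)=R(\bar x^a_\eps(t),t).
 \label{eq:both}
\end{equation}
The first equality holds at every $t$ near $\tau$, by \eqref{eq:w} and
\eqref{eq:nominal}. The second is \eqref{eq:perturbed}, because $g$ vanishes
at an event. Subtract the two and use \eqref{eq:DR} along the segment from
$\bar\alpha^a(\tau_\eps)$ to $\bar x^a_\eps(\tau_\eps)$:
\[
 \bar x^p_\eps(\tau_\eps)-\bar\alpha^p(\tau_\eps)
 =\big(I+H+o(1)\big)\big(\bar x^a_\eps(\tau_\eps)-\bar\alpha^a(\tau_\eps)\big)
 =\eps\,(I+H)\bar z^a(\tau)+o(\eps).
\]
The last step uses \eqref{eq:expansion} for $s=a$ and the continuity of
$\bar z^a$. Lemma~\ref{lem:smooth}, with $\sigma_\eps=\tau_\eps$ and
$\zeta=(I+H)\bar z^a(\tau)$, now gives \eqref{eq:expansion} for $s=p$.
\end{proof}

\noindent{\bf Remark.}
The condition on the velocities in Assumption~\ref{a:trans} and the bound in
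Assumption~\ref{a:bound} are not listed as hypotheses in \cite{SWN}. The
proof there uses the first when it replaces the nominal velocities by
$f^\mp$, and it invokes the classical sensitivity equations, which the second
serves to justify. Neither can simply be omitted.

For the first, take $n=m=1$, $J=[-1,1]$, $f^a=u$, $f^p=1$, $g=x$, $\Delta=0$,
$x_0=-1$, $z_0=1$, and $v=0$. Let $\mu=1$ on $[-1,0]$ and $\mu=2$ on $(0,1]$.
Then $\tau=0$ and $\dot g^-=1$, but $x_\eps(1)$ equals $1+\eps$ for small
$\eps>0$ and $1+\eps/2$ for small $\eps<0$. No first-order expansion exists.
For the second, change the example to $f^a=1+u^2$, $\mu=0$, and
$v(t)=(t+1)^{-1/2}$. Then there is no perturbed solution for any $\eps\ne0$.

Similarly, if $\tau$ is an end point of $J$, a perturbation can push the
event out of $J$. The limit in \eqref{eq:expansion} for $s=p$ is then taken
over those $\eps$ for which the event times $\tau_\eps\to\tau$ exist.
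\hfill$\Box$

\medskip
\noindent{\bf Remark.}
The shift of the event time, which the proof does not use, can be recovered
from it. The equation $g(\bar x^a_\eps(\tau_\eps),\tau_\eps)=0$ and
\eqref{eq:expansion} give
$\gamma(\tau_\eps)=-\eps D_1g^-\bar z^a(\tau)+o(\eps)$. Since also
$\gamma(\tau_\eps)=(\dot g^-+o(1))(\tau_\eps-\tau)$, we obtain
$\tau_\eps=\tau-\eps D_1g^-\bar z^a(\tau)/\dot g^-+o(\eps)$.
\hfill$\Box$

\medskip
The derivations in \cite{SWN,KPZJ,SPT} also rest on the classical theory
within each mode, so the saving lies in the treatment of the event. The
implicit function theorem, the derivative of $\tau_\eps$, and the
differentiation of the perturbed flows with respect to their initial and
final times are all replaced by the single limit of \eqref{eq:w}. That limit
involves the nominal trajectory alone, and it is the fraction in
\eqref{eq:H}. This is also why a discontinuous $v$ costs nothing extra. For
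such $v$, the function $(\eps,t)\mapsto g(\bar x^a_\eps(t),t)$ need not be
$C^1$, so the usual implicit function theorem would not apply directly.

\section{The tracking error across a state jump}
\label{sec:track}

The tracking controller proposed in \cite[Section III]{SWN} feeds back the
error $e=x-\bar\alpha^a$ before the event and $e=x-\bar\alpha^p$ after it.
The map $R$ describes the jump of this error exactly, because
\eqref{eq:both} does not depend on how the state reached the guard. Adopt
Assumption~\ref{a:trans}, and suppose that a trajectory, driven by any input
or feedback, jumps at a time $t\in J$ close enough to $\tau$ for $w(t)$ to be
defined. The errors $e^-$ and $e^+$ just before and after the jump satisfy
\begin{equation}
 e^+=R(\bar\alpha^a(t)+e^-,t)-R(\bar\alpha^a(t),t)=Me^-,\qquad
 M=\int_0^1D_1R(\bar\alpha^a(t)+\theta e^-,t)\,d\theta .
 \label{eq:error}
\end{equation}
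By \eqref{eq:DR}, $M\to I+H$ as $(e^-,t)\to(0,\tau)$.

As an example, consider a ball with height $x_1$ and velocity $x_2$, subject
to $\dot x_1=x_2$ and $\dot x_2=u-G$ in both modes, where $G>0$. With
restitution coefficient $c$, we have $g=x_1$ and $x+\Delta=(x_1,-cx_2)$. Let
$\mu=0$, and let the nominal ball land at $\tau=0$ with speed $V>0$. Then
\[
 \bar\alpha^a(t)=\big(-Vt-\tfrac12Gt^2,\,-V-Gt\big),\qquad
 \bar\alpha^p(t)=\big(cVt-\tfrac12Gt^2,\,cV-Gt\big),
\]
and \eqref{eq:w} gives $w(t)=\lambda(t)(-V,G)$ with
$\lambda(t)=(1+c)/(V+\tfrac12Gt)$. Here $R$ is linear in $x$. For an impact
at any time $t>-2V/G$, with an error of any size, \eqref{eq:error} reads
\[
 e^+=\begin{pmatrix}1-\lambda(t)V&0\\ \lambda(t)G&-c\end{pmatrix}e^- .
\]
Setting $t=0$ in this matrix gives the familiar saltation matrix
\[
 I+H=\begin{pmatrix}-c&0\\(1+c)G/V&-c\end{pmatrix}.
\]

Formula \eqref{eq:error} concerns a single jump. For the passage from
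stability of the linearization to stability of a trajectory with many jumps,
we refer to \cite{RBWSN}.

\section{Conclusions}
\label{sec:concl}

We have proved the first-order approximation of \cite{SWN} across one
transversal jump, under Assumptions~\ref{a:trans} and~\ref{a:bound}, without
differentiating the event time. Once a suitable multiple of the guard
function is added to the reset map, the nominal and perturbed trajectories
pass through the same map at the same instant. The saltation matrix is the
Jacobian of that map at the nominal event, and the rest is the sensitivity
theory of ordinary differential equations.

\end{document}
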